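# The Extra Horizon Factor in Reinforcement Learning with Partial Dynamics Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Alharbi, Roozbehani and Dahleh study episodic reinforcement learning in systems $S_{h+1}=f(S_h,A_h)+W_h$, where $f$ is known to within $\zeta/2$ and the optimal value function is $L$-Lipschitz. They prove regret $\tilde{\mathcal O}(\sqrt{H^6T}+L\zeta HT)$ and suggest that one factor of the horizon $H$ comes only from their analysis. We show that every algorithm must pay this factor, in both terms, unless its guarantee depends on the resolution of the state space. The best bound that depends only on $H$, $T$, the number of actions $A$ and the product $L\zeta$ is $\Theta(\min\{T,\sqrt{H^4T\log A}+L\zeta HT\})$. Removing the factor costs $\sqrt{H^2T\log\zeta}$. This determines the minimax regret up to absolute constants whenever $L\zeta H\le1$ and $A\zeta\ge H$. The lower bound comes from systems in which the approximate model charges only for the first mistake in an episode, while the true dynamics charge for every mistake.

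| Dependence allowed | Result | Regret |
|---|---|---|
| $\log S$ | UCB-f (Alharbi et al. 2024) | $\tilde{\mathcal O}(\sqrt{H^6T}+L\zeta HT)$ |
| Only $H,T,A,L\zeta$ | **This work** | $\Theta(\sqrt{H^4T\log A}+L\zeta HT)$ |
| Also $\zeta$ | **This work** | $\Theta$ of the smaller of the row above and $\sqrt{H^2T\log(A\zeta)}+L\zeta T$ |

*Table 1: Regret with an approximate model, capped at $T$. Our bounds are in expectation. The upper bound in the last row assumes $L\zeta H\le1$ and $A\zeta\ge H$.*

## Introduction

**Motivations.** When disturbances do not depend on states or actions, a model of the dynamics lets a learner replay each observed disturbance from every state. Alharbi, Roozbehani and Dahleh (2024) use this to obtain regret that is only logarithmic in the number of states, even when the model is inexact. Their proof bounds the error of the estimated values and then charges that error once per step. They expect the resulting factor $H$ to be removable, along with two factors of $\sqrt H$ that come from variance. This leads to our question:

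> *With an inexact model and a smooth optimal value function, can acting well be $H$ times less accurate than estimating optimal values, for every algorithm?*

**Systems of Interest.** We keep their setting. The state follows
$$S_{h+1}=f(S_h,A_h)+W_h, \tag{1}$$
the rewards are known, and the laws of the $W_h$ are unknown. The learner holds a model $\hat f$ with $\|\hat f-f\|_\infty\le\zeta/2$. Only the optimal value functions are assumed $L$-Lipschitz.

The parameter $\zeta$ has two roles. The product $L\zeta$ measures the model error in units of value. The number $\zeta$ itself counts the states that the model cannot tell apart. Refining the grid on which a system is described increases $\zeta$ and leaves $L\zeta$ unchanged. We therefore call a regret bound *resolution-free* if it depends only on $H,T,A$ and $L\zeta$.

**Contributions.**

- We prove a lower bound for all algorithms and all values of $L$ and $\zeta$. It shows that no resolution-free bound improves the term $L\zeta HT$ of Alharbi et al., or takes their term $\sqrt{H^6T}$ below $\sqrt{H^4T\log A}$.
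- We match the lower bound up to absolute constants, both among resolution-free bounds and, under the two conditions above, at each fixed resolution. At fine resolution the minimax learning curve has two plateaus, at $L\zeta H^2$ and $L\zeta H$ per episode.
- For fixed $H$, $A$ and $L\zeta$, we show that the higher plateau lasts $\Theta(\log S)$ episodes in the worst case.

## Related Literature

**RL with Exogenous Noise.** Wan et al. (2024) and Maran, Salaorni and Restelli (2026) prove upper and lower regret bounds in terms of the size or dimension of the exogenous space. Pla et al. (2026) study discounted problems. With known transitions, they obtain the optimal sample complexity $\tilde{\mathcal O}((1-\gamma)^{-3}\varepsilon^{-2})$ for both value estimation and policy extraction. These results assume that the controlled dynamics are known exactly. Our lower bound separates the two tasks even when $L\zeta$ is arbitrarily small.

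**RL with an Approximate Model.** Jiang (2018) and Feng, Yin and Yang (2019) prove limits on the usefulness of a transition kernel that is wrong at a few pairs or close in total variation. Those limits concern dependence on the number of state-action pairs. In our setting a number of episodes independent of $S$ already gives a useful policy, and the question is how good it can be.

**Error Propagation.** A greedy policy can lose a horizon factor relative to its value estimates (Singh and Yee 1994). Approximate value iteration attains such a loss under adversarial errors (Bertsekas and Tsitsiklis 1996; Scherrer and Lesner 2012). These examples are the closest in spirit to ours, but they concern particular algorithms. Other algorithms avoid the loss when they can sample the true transitions (Sidford et al. 2018).

Our upper bounds combine known ideas: counting action sequences in place of states (Kearns, Mansour and Ng 2002), the law of total variance (Azar, Munos and Kappen 2013), algorithmic stability (Bousquet and Elisseeff 2002), and a Lipschitz envelope in the spirit of robust dynamic programming (Iyengar 2005).

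## Preliminaries

The states are $\mathcal S=[S]$, the actions are $[A]$, and the rewards are $r_h(s,a)\in[0,1]$ for $h\in[H]$. The learner plays $K$ episodes, and $T=HK$. Initial states are drawn independently from a law $\mu$.

The disturbances in (1) are bounded nonnegative integers such that the next state always lies in $\mathcal S$. They are independent across steps and episodes, and their law may depend on $h$. We write $\mathbb P_hV(s,a)=\mathbb E\,V(f(s,a)+W_h)$, and use $V_h^\pi,V_h^\star,Q_h^\star$ for the usual value functions, with $V_{H+1}=0$.

Let $\mathcal M(H,A,L,\zeta)$ be the class of such instances, with any finite $S$, that satisfy
$$\|\hat f-f\|_\infty\le\zeta/2,\qquad |V_h^\star(s)-V_h^\star(s')|\le L|s-s'|\quad\text{for all }h,s,s'.$$
The learner is given everything except $f$ and the disturbance laws. It may randomize and use its whole history at every step. Its expected regret is
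$$\mathbb E\sum_{k=1}^K\big(V_1^\star-V_1^{\pi^k}\big)(s_1^k)=\mathbb E\sum_{k=1}^K\sum_{h=1}^H\big[V_h^\star(s_h^k)-Q_h^\star(s_h^k,a_h^k)\big]. \tag{2}$$
Let $\mathcal R(H,A,K,L,\zeta)$ be the infimum over learners of the supremum of (2) over the class.

Throughout, $H\ge5$, $A\ge2$, $K\ge1$ and $L>0$. Since model errors are integers, we take $\zeta\ge2$ to be even. The letters $c,C$ denote positive absolute constants.

## Main Results

Our results are stated in terms of
$$\mathcal E=\sqrt{\frac{H^3\log A}{K}}+L\zeta H,\qquad \Phi=\min\left\{H,\ \ H\mathcal E,\ \ \mathcal E+\sqrt{\frac{H^3\log\zeta}{K}}\right\}.$$
The optimal value of any given state can be estimated to accuracy $\mathcal O(\mathcal E)$ from $K$ episodes, whatever the resolution (Lemma 5). We show that $\Phi$ governs the regret per episode.

### Algorithm

The algorithm serves to show that the lower bound is tight. Given $n$ episodes played with one deterministic policy, let $y_h^i(s,a)$ be the state nearest to
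$$\hat f(s,a)+s_{h+1}^i-\hat f(s_h^i,a_h^i).$$
Starting from $\hat V_{H+1}=0$, compute
$$\hat Q_h(s,a)=r_h(s,a)+\frac1n\sum_{i=1}^n\hat V_{h+1}(y_h^i(s,a)),\qquad \hat V_h(s)=\min_{s'}\Big\{\max_a\hat Q_h(s',a)+\Lambda|s-s'|\Big\}, \tag{3}$$
and return the policy $\hat\pi$ that is greedy for $\hat Q$. There are two versions. In both we put $\lambda=\sqrt{n\iota/H}$.

- **Plain:** $\iota=\log(2A)$ and $\Lambda=\infty$, meaning $\hat V_h=\max_a\hat Q_h$.
- **Guarded:** $\iota=\log(3AH\zeta)$ and $\Lambda=2L+1/(\lambda H\zeta)$.

The online algorithm runs epochs of $1,2,4,\dots$ episodes. The first epoch uses any deterministic policy. Each later epoch uses the policy computed from the preceding one.

### Sample Complexity

**Theorem 1.** *For all parameters, $\mathcal R(H,A,K,L,\zeta)\ge cK\Phi$.*

**Theorem 2.** *The plain algorithm has expected regret at most $CKH\mathcal E$. If $L\zeta H\le1$, the guarded algorithm has expected regret at most $CK\big(\mathcal E+\sqrt{H^3\log(H\zeta)/K}\big)$. Hence $\mathcal R=\Theta(K\Phi)$ whenever $L\zeta H\le1$ and $A\zeta\ge H$.*

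The condition $L\zeta H\le1$ holds whenever the bound of Alharbi et al. is below the trivial bound $T$. The next statement needs neither condition. It follows from the plain algorithm and from Theorem 1 with $\zeta\to\infty$.

**Corollary 1.** *For every $\delta>0$,*
$$\sup_{L\zeta=\delta}\mathcal R(H,A,K,L,\zeta)=\Theta\Big(\min\big\{T,\ \sqrt{H^4T\log A}+\delta HT\big\}\Big).$$

Thus the two factors of $\sqrt H$ that Alharbi et al. expected to save can be saved at every resolution. The remaining factor $H$ can be saved only by paying for the resolution. That price is logarithmic, so the notation $\tilde{\mathcal O}$ hides it.

For $\delta=L\zeta\le1/H$ and $\log\zeta\ge H^2\log A$, the minimax regret per episode passes through four phases:

| Range of $\delta^2K$ | Order of $\mathcal R/K$ |
|---|---|
| up to $H\log A$ | $\min\{H,\sqrt{H^5\log A/K}\}$ |
| from $H\log A$ to $(\log\zeta)/H$ | $\delta H^2$ |
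| from $(\log\zeta)/H$ to $H\log\zeta$ | $\sqrt{H^3\log\zeta/K}$ |
| beyond $H\log\zeta$ | $\delta H$ |

Our last result bounds the number of states needed to produce the higher plateau.

**Theorem 3.** *For all $H,A,K$ and $0<\delta\le1/H$, there are $L,\zeta$ with $L\zeta=\delta$ such that every learner has expected regret at least $c\,\delta H^2K$ on some instance of $\mathcal M(H,A,L,\zeta)$ with*
$$\log S\le C\big(\delta^2H^2K+H\log A+\log(K/\delta)\big).$$

For fixed $H,A,\delta$, a loss of order $\delta H^2$ can therefore last for $\Omega(\log S)$ episodes. Since one may always assume $\zeta\le2S$, Theorem 2 reduces it to order $\delta H$ after $\mathcal O(\log S)$ episodes.

## Proofs Sketch

### One Mistake or Many

An episode starts with $m=\Theta(H)$ rounds. In each round the agent chooses one of two doors, one good and one bad. Behind each door is a window of $\zeta+1$ adjacent states, and the model does not say at which of them the agent will land. One state behind the bad door is a trap, which lowers the chance of surviving by a factor $1-\epsilon$. The true dynamics send an agent who opens the bad door to the trap. Survivors collect a reward of order $H$, so each mistake costs order $\epsilon H$.

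This alone would violate the Lipschitz condition, because the trap is worse than its neighbors. We repair it with a final bonus worth the same factor. Landing beside the trap forfeits the bonus, and landing on the trap restores it. All states in a window then have exactly the same optimal value.

A simulation that misses the traps loses the bonus at the first mistake and pays nothing for later ones. The real agent pays for every mistake.

### Hiding the Doors

The traps cannot be detected among $\zeta$ candidates if $\epsilon\lesssim\sqrt{\log\zeta/(HK)}$. The bonus can be hidden in the model error if $\epsilon\lesssim L\zeta$. Alternatively, it can be hidden among $A^{\Theta(H)}$ action sequences if $\epsilon\lesssim\sqrt{H\log A/K}$. When both traps and bonus are hidden, a constant fraction of the choices are wrong and the loss per episode has order $\epsilon H^2$.

### Matching the Bound

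Given its initial state and disturbances, an episode can follow at most $A^H$ trajectories. This replaces the union bound over states. The envelope in (3) makes the estimated values Lipschitz, so that their errors telescope along true trajectories. The minimum in the envelope costs $\log(H\zeta)$.

## Discussion

**Several Dimensions.** On a line, a large $\log\zeta$ requires a very fine grid. In higher dimension it does not. Give the state $d$ extra binary coordinates, use the maximum norm, and take $\zeta=2$. Let these coordinates select the landing state behind a door, and let $\hat f$ set them to zero. The optimal values do not depend on them, so the same proof gives Theorem 1 with $d$ in place of $\log\zeta$.

**Identically Distributed Disturbances.** Our construction may toss all of its coins at every step. The $W_h$ then share one law, and each coin is seen at most $HK$ times. Theorem 1 holds with $HK$ in place of $K$ under the square roots, so the plateau at $L\zeta H^2$ remains.

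**What Remains Open.** At fixed resolution we do not match the lower bound when $L\zeta H>1$, and a factor of up to $\sqrt{\log H}$ remains when $A\zeta<H$. Our instances have exponentially many states in $H$, and the exact rate for smaller state spaces may differ. The instances also depend on $K$. This is unavoidable, since tabular algorithms eventually have sublinear regret on any fixed finite instance.

## Conclusion

We determined how far the guarantees for learning with an approximate additive-disturbance model can be improved. Among resolution-free bounds, the model-error term of Alharbi et al. is optimal, and the power of $H$ in their statistical term can be lowered by exactly one. Saving a further factor $H$ costs $\sqrt{H^2T\log\zeta}$.

## Appendix A: Lower Bound Proofs

### Layered Systems

In a *layered system*, the state at step $h$ is a triple $(b,x,j)$. It consists of a *label* $b$ in a finite set $B_h$, an *outcome* $x$ in a finite set $\Omega$, and an *offset* $j\in\{0,\dots,\zeta\}$. An action $a$ gives a known reward in $[0,1]$ and leads to $(b',x',j')$, where:

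- $b'$ is a known function of $(h,b,x,j,a)$;
- $j'$ is an unknown function of $(h,b,x,j,a)$;
- $x'$ is drawn independently from an unknown law $P_h$.

**Lemma 1.** *Suppose that $V_h^\star(b,x,\cdot)$ is $L$-Lipschitz for all $h,b,x$. Then the layered system is equivalent, as a learning problem, to an instance of $\mathcal M(H,A,L,\zeta)$ whose $S,r,\hat f,\mu$ depend only on the known parts of the system. With $R=\lceil H/L\rceil$,*
$$S=(R+1)(\zeta+2R+1)\,|\Omega|\sum_h|B_h|.$$

*Proof.* Identify $\Omega$ with $\{0,\dots,|\Omega|-1\}$. The states are the tuples $(h,\rho,b,x,j)$ with $\rho\in\{0,1/R,\dots,1\}$ and $-R\le j\le\zeta+R$, numbered lexicographically. For such a tuple, let $\bar j$ be the point of $[0,\zeta]$ nearest to $j$, and put
$$\rho'=\min\{\rho,\ 1-|j-\bar j|/R\}.$$
Compute $b',j'$ from $(h,b,x,\bar j,a)$ and define
$$f=(h+1,\rho',b',0,j'),\qquad \hat f=(h+1,\rho',b',0,\zeta/2).$$
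Layer $H$ leads back to layer $1$, with a fixed label and $j'=0$. Clearly $\|\hat f-f\|_\infty\le\zeta/2$.

At step $t$, let $W_t=(\zeta+2R+1)x'$ with $x'\sim P_t$. Adding $W_t$ sets the outcome coordinate to $x'$. The reward at step $t$ is $\mathbf 1\{t=h\}\rho'r_h(b,x,\bar j,a)$. Episodes start in layer $1$ with $\rho=1$, so their trajectories are exactly those of the layered system.

Transitions preserve $t-h$ modulo $H$. Backward induction therefore shows that the optimal value at step $t$ is
$$\mathbf 1\{t=h\}\,\rho'\,V_h^\star(b,x,\bar j).$$
Between consecutive offsets in $[0,\zeta]$ it changes by at most $L$. Between other consecutive offsets it changes by at most $H/R\le L$. It vanishes at $j=-R$ and $j=\zeta+R$, where windows meet. So it is $L$-Lipschitz on all of $[S]$. ∎

### Hidden Coins

The outcomes will be tosses of independent coins, arranged in *groups*. All coins in a group show heads with probability $p$, except for one *marked* coin with probability $p'$. Put
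$$\kappa=\frac{(p'-p)^2}{p(1-p)}.$$
The next lemma is the standard second-moment bound (see Ingster and Suslina 2003).

**Lemma 2.** *Suppose that the marked coin is uniform on a set of $I$ coins, and $K\kappa\le2^{-8}\log I$. Then the law of $n\le K$ tosses of the group is within total variation $I^{-1/4}/16$ of the law with no marked coin.*

*Proof.* Under the unmarked law, the likelihood ratios of different marked coins are independent, with mean $1$ and second moment $(1+\kappa)^n$. Hence
$$\chi^2=\frac{(1+\kappa)^n-1}{I}\le\frac{(\sqrt I)^{1/128}-1}{I}\le\frac{1}{128\sqrt I},$$
where we used $y^\alpha-1\le\alpha y$ for $0<\alpha\le1$. Total variation is at most $\frac12\sqrt{\chi^2}$. ∎

### The Hard Instances

Let $m=\lfloor H/5\rfloor$ and $q=1-1/(32m)$, and take
$$0<\epsilon\le2^{-7}\min\Big\{\frac1m,\ \sqrt{\frac{\log\zeta}{mK}}\Big\}. \tag{4}$$

**Copies and secrets.** There are $2K$ copies of the same game, and each episode starts in a uniformly random copy. Each copy has the following secrets, all independent and uniform:

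- a bad door $d_t^*\in\{0,1\}$ and a trap offset $j_t^*\in\{0,\dots,\zeta\}$ for each $t\in[m]$;
- a word $u_\tau^*\in[A]^m$ for each $\tau\in\{0,\dots,m\}$.

Each copy has its own coins. The outcome of a step lists that step's tosses for all copies, padded with tails to a common length. Its law thus does not depend on the state or action.

**States.** The agent starts alive. At certain steps it *calls* a coin of its own copy. If that coin shows tails, the agent is dead from the next step on. A dead agent keeps acting but earns nothing.

The label at step $h$ records the copy, the actions and offsets of steps $1,\dots,h-1$, and whether the agent was alive at step $h-1$. The set $B_h$ contains all such records, reachable or not. The current status is then a known function of $(b,x)$, and the label update is known. Offsets and rewards are zero unless specified below.

**Rounds.** Round $t\in[m]$ takes two steps.

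1. At step $2t-1$, the parity of the action selects a door $d_t$. The next offset is $j_t^*$, whichever door is selected.
2. At step $2t$, in a state with offset $j_t$, the agent calls coin $(d_t,j_t)$ of a group indexed by $\{0,1\}\times\{0,\dots,\zeta\}$. This group has $p=q$ and $p'=q(1-\epsilon)$, and its marked coin is $(d_t^*,j_t^*)$.

Call a record of rounds *eligible* if it contains no bad door, or if $j_t=j_t^*$ in the last round $t$ with $d_t=d_t^*$. Let $e=1$ for eligible records and $e=1-\epsilon$ for the others. Every record that actually occurs is eligible.

After the rounds comes one of two endings.

**Model ending**, for $\epsilon\le2^{-7}L\zeta$. The offsets at steps $4m+1,\dots,5m$ are $0$ if the record is eligible and $\zeta$ otherwise. At these steps a live agent at offset $j$ earns $1-\epsilon j/\zeta$. Put $v=m$.

**Noise ending**, for $\epsilon\le2^{-7}\sqrt{m\log A/K}$. The number of odd actions at steps $2m+1,\dots,3m$ selects $\tau\in\{0,\dots,m\}$. The next $m$ actions spell a word $u$. At step $4m$ there is one group for each $\tau$, and the agent calls the coin
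$$(d_\tau,\ j_\tau,\ d_{\tau+1},\dots,d_m,\ u)$$
of the group it selected. This group has $p=(1-\epsilon)/2$ and $p'=1/2$, and its marked coin is
$$(d_\tau^*,\ j_\tau^*,\ 1-d_{\tau+1}^*,\dots,1-d_m^*,\ u_\tau^*).$$
For $\tau=0$ the first two entries are omitted. A live agent earns $1$ at each of steps $4m+1,\dots,5m$. Put $v=m/2$.

In both endings, the rewards and label updates do not depend on the secrets.

### Optimal Values

**Lemma 3.** *For all secrets and either ending, $V_h^\star(b,x,\cdot)$ is $(L/128)$-Lipschitz for all $h,b,x$. On an actual trajectory, a live agent that selects a bad door has $V_h^\star-Q_h^\star\ge\epsilon m/4$.*

*Proof.* Dead states have value zero. Put $v_t=q^{m-t}v$. We claim that a live state at step $2t+1$ has value $ev_t$, where $e$ is determined by its first $t$ rounds.

For $t=m$ this is immediate in the model ending. In the noise ending, the agent can call a marked coin exactly when its record is eligible, which gives the claim.

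Assume the claim for $t\ge1$. Consider a live state at step $2t$ with offset $j$, whose first $t-1$ rounds have factor $e$. There are three cases.

| Door and offset | Survival probability | New factor | Value |
|---|---|---|---|
| good, any $j$ | $q$ | $e$ | $e\,v_{t-1}$ |
| bad, $j=j_t^*$ | $q(1-\epsilon)$ | $1$ | $(1-\epsilon)v_{t-1}$ |
| bad, $j\ne j_t^*$ | $q$ | $1-\epsilon$ | $(1-\epsilon)v_{t-1}$ |

The value does not depend on $j$. Since $e\ge1-\epsilon$, maximizing over the door proves the claim for $t-1$.

The only other offsets that are ever used are those at steps $4m+1,\dots,5m$ of the model ending. They affect only the current reward, with slope $\epsilon/\zeta\le L/128$.

On actual trajectories $e=1$, so a bad door loses $\epsilon v_{t-1}\ge\epsilon q^mm/2\ge\epsilon m/4$. ∎

### The Bad Doors Stay Hidden

**Lemma 4.** *Fix a copy, a round $t$ and an episode $k$. Let $G\in\{0,1\}$ be any function of the following:*

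- *independent randomness and the sequence of initial copies;*
- *all outcomes drawn before step $2t-1$ of episode $k$;*
- *all secrets except this copy's $d_t^*,j_t^*,u_0^*,\dots,u_m^*$.*

*Then $\Pr(G=d_t^*)\ge1/4$, also conditionally on the sequence of initial copies.*

*Proof.* The excluded secrets affect only this copy's group for round $t$ and, in the noise ending, its $m+1$ final groups. Condition on every other argument of $G$, and on $d_t^*$.

The group for round $t$ has $\kappa\le32m\epsilon^2$, so Lemma 2 applies with $I=\zeta+1$ by (4). Each final group has $\kappa\le2\epsilon^2$, so Lemma 2 applies with $I=A^m$.

First condition also on $j_t^*$. The final groups are then independent, and each has its marked coin uniform on $A^m$ candidates. Replacing them by unmarked groups costs at most $(m+1)2^{-m/4}/16\le3/16$ in total variation. Now average over $j_t^*$ and replace the group for round $t$ by an unmarked one. This costs at most $1/16$.

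For either value of $d_t^*$, the data are thus within $1/4$ of one common law. Under that law $G=d_t^*$ has probability $1/2$. ∎

### Proof of Theorem 1

By Lemmas 1 and 3, every choice of secrets gives an instance of $\mathcal M(H,A,L,\zeta)$. All these instances give the learner the same prior information.

Fix $k$ and $t$. With probability at least $1/2$, episode $k$ starts in a copy not visited before. In that case the offsets seen so far depend only on secrets allowed in Lemma 4, so the lemma applies to the learner's door. The learner therefore selects the bad door with probability at least $1/8$.

The agent is dead by then with probability at most $m(1-q+\epsilon)\le5/128<1/16$. So it is alive and selects the bad door with probability at least $1/16$. By (2) and Lemma 3, the regret averaged over the secrets is at least $Km^2\epsilon/64$. Taking the largest $\epsilon$ allowed by (4) and one of the endings gives
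$$\mathcal R\ge cK\min\Big\{H,\ H\mathcal E,\ \sqrt{H^3\log\zeta/K}\Big\}. \tag{5}$$

We also need the bound
$$\mathcal R\ge cK\min\{H,\mathcal E\}. \tag{6}$$
It follows from two simpler layered systems, each with a single choice of door at step $1$ and a uniformly random bad door. Both satisfy the hypothesis of Lemma 1.

*First system.* Take $2K$ copies with independent bad doors, no coins, and $\epsilon=\min\{1,L\zeta\}$. The next $m$ offsets are $\zeta$ after the bad door and $0$ after the good one. The rewards at those steps are $1-\epsilon j/\zeta$. In a new copy the learner errs with probability $1/2$, so its regret is at least $K\epsilon m/4$.

*Second system.* Take one copy, zero offsets, and $\epsilon=2^{-7}\min\{1,\sqrt{m\log A/K}\}$. After selecting door $d$, the agent spells $u\in[A]^m$ and calls coin $(d,u)$ of a group with $p=(1-\epsilon)/2$ and $p'=1/2$. The marked coin consists of the good door and a uniform word. Survivors earn $1$ for $m$ steps. By Lemma 2, the learner selects the bad door with probability at least $1/4$ in each episode, so its regret is at least $K\epsilon m/8$.

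These two bounds give (6). If $\sqrt{H^3\log\zeta/K}\ge\mathcal E$, the minimum in (5) is at least $\Phi/2$. Otherwise the minimum in (6) is at least $\Phi/2$. ∎

## Appendix B: Upper Bound Proofs

### Notations

We analyze (3) on $n$ independent episodes of a fixed deterministic policy, with true disturbances $w_h^i$. Put $\delta=L\zeta$ and
$$\sigma=\sqrt{H^3\iota/n}=H\iota/\lambda=\lambda H^2/n.$$
We will show that
$$\mathbb E\big(V_1^\star-V_1^{\hat\pi}\big)(s_1)\le\begin{cases}4H^2\delta+28H\sigma&\text{(plain)},\\ 6H\delta+85\sigma&\text{(guarded, }H\delta\le1).\end{cases} \tag{7}$$
Both bounds exceed $H$ if $n<64H\iota$. We may thus assume $n\ge64H\iota$, which gives $1\le\lambda\le n/(8H)$.

By construction $0\le\hat V_h\le H-h+1$, and
$$|y_h^i(s,a)-f(s,a)-w_h^i|\le\zeta. \tag{8}$$
For i.i.d. centered variables with $|Y_i|\le n/\lambda$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
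$$\mathbb E\exp\Big(\frac\lambda n\sum_iY_i\Big)\le\exp\Big(\frac{\lambda^2}{n}\operatorname{Var}Y_1\Big). \tag{9}$$

The estimated disturbances at different steps are dependent, because their errors depend on the states visited. The proofs below allow for this.

### Accuracy of the Values

**Lemma 5.** *For both versions, every $(h,s,a)$ and each sign $\omega\in\{\pm1\}$,*
$$\frac1\lambda\log\mathbb E\exp\big(\omega\lambda(\hat Q_h-Q_h^\star)(s,a)\big)\le2H\delta+13\sigma.$$
*The same bound holds for $(\hat V_h-V_h^\star)(s)$.*

*Proof.* Let $\beta=4\lambda/n\le1/(2H)$ and $\psi(v)=v-\omega\beta v^2$. On $[0,H]$ we have $0\le\psi'\le2$ and $|\psi(v)-v|\le4\sigma$.

Let $\mathcal F_h$ be generated by the initial states and the disturbances before step $h$ in all $n$ episodes. Let $\Gamma_h$ be the least constant such that, almost surely and for all $s$,
$$\mathbb E\big[\exp\big(\omega\lambda(\hat V_h(s)-\psi(V_h^\star(s)))\big)\,\big|\,\mathcal F_h\big]\le\Gamma_h.$$
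Define $\Gamma_h'$ in the same way for $\hat Q_h-\psi(Q_h^\star)$. Then $\Gamma_{H+1}=1$.

Fix $(s,a)$ and put $Z_i=V_{h+1}^\star(f(s,a)+w_h^i)$. Since $Q_h^\star=r_h+\mathbb EZ_1$,
$$\omega\big(r_h+\mathbb E\psi(Z_1)-\psi(Q_h^\star)\big)=\beta\big[(r_h+\mathbb EZ_1)^2-\mathbb EZ_1^2\big]\le2\beta H-\beta\operatorname{Var}Z_1.$$
Using (8) and the fact that $\psi(V_{h+1}^\star)$ is $2L$-Lipschitz, we get
$$\begin{aligned}\omega\big(\hat Q_h-\psi(Q_h^\star)\big)\le{}&\frac\omega n\sum_i\big(\hat V_{h+1}-\psi(V_{h+1}^\star)\big)(y_h^i)+\frac\omega n\sum_i\big(\psi(Z_i)-\mathbb E\psi(Z_i)\big)\\&+2\delta+2\beta H-\beta\operatorname{Var}Z_1.\end{aligned}$$

Multiply by $\lambda$, exponentiate, and condition on $\mathcal F_{h+1}$. The points $y_h^i$ and the $Z_i$ are then fixed, so by Jensen's inequality the first sum contributes a factor at most $\Gamma_{h+1}$. Next condition on $\mathcal F_h$. By (9) and $\operatorname{Var}\psi(Z_1)\le4\operatorname{Var}Z_1$, the second sum contributes at most $\exp(\lambda\beta\operatorname{Var}Z_1)$. The variances cancel, and
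$$\Gamma_h'\le e^{\lambda(2\delta+2\beta H)}\,\Gamma_{h+1}.$$

For $\omega=1$, we have $\hat V_h-\psi(V_h^\star)\le\max_a(\hat Q_h-\psi(Q_h^\star))$, so $\Gamma_h\le A\Gamma_h'$. For $\omega=-1$,
$$\psi(V_h^\star(s))-\hat V_h(s)\le\max_{s'}\Big\{\big(\psi(Q_h^\star)-\hat Q_h\big)(s',\pi_h^\star(s'))-(\Lambda-2L)|s-s'|\Big\}.$$
In the plain version this gives $\Gamma_h\le\Gamma_h'$. In the guarded version it gives
$$\Gamma_h\le\Gamma_h'\sum_{z\in\mathbb Z}e^{-|z|/(H\zeta)}\le(1+2H\zeta)\Gamma_h'.$$

In every case $\Gamma_h\le e^\iota\Gamma_h'$. Iterating, both $\lambda^{-1}\log\Gamma_h$ and $\lambda^{-1}\log\Gamma_h'$ are at most
$$2H\delta+2\beta H^2+H\iota/\lambda=2H\delta+9\sigma.$$
Removing $\psi$ adds $4\sigma$. ∎

### The Plain Version

Let $(s_h,a_h)_{h\le H}$ be a fresh episode played with $\hat\pi$. Given its initial state and disturbances, the trajectory is determined by its actions. It therefore belongs to a set of at most $A^H$ *candidate trajectories* that is independent of the data.

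Since $\hat\pi$ is greedy, $V_h^\star(s_h)-Q_h^\star(s_h,a_h)$ is at most twice the maximum of $|\hat Q_h-Q_h^\star|$ over the candidate pairs at step $h$. By Lemma 5, that maximum has expectation at most
$$2H\delta+13\sigma+\lambda^{-1}\log(2A^H)\le2H\delta+14\sigma.$$
Summing over $h$ proves the first line of (7).

### The Guarded Version

Put $\xi_h=\hat Q_h-r_h-\mathbb P_h\hat V_{h+1}$ and $\Xi=\mathbb E\sum_h|\xi_h(s_h,a_h)|$. Since $\hat V_h(s_h)\le\hat Q_h(s_h,a_h)$, telescoping gives $\mathbb E(\hat V_1-V_1^{\hat\pi})(s_1)\le\Xi$. Together with Lemma 5,
$$\mathbb E\big(V_1^\star-V_1^{\hat\pi}\big)(s_1)\le2H\delta+13\sigma+\Xi.$$
The second line of (7) thus follows from the next lemma.

**Lemma 6.** *In the guarded version with $H\delta\le1$, we have $\Xi\le4H\delta+72\sigma$.*

*Proof.* Let $\eta=H\Lambda\zeta=2H\delta+1/\lambda\le3$. Let $\mathcal G_h$ be generated by the true disturbances after step $h$ in the data. The *prefix* of episode $i$ is $(s_1^i,w_1^i,\dots,w_h^i)$. The prefixes are independent of each other and of $\mathcal G_h$.

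Changing the prefix of episode $i$ moves each point $y_t^i(s,a)$ with $t>h$ by at most $\zeta$. It does not affect the other episodes. Each $\hat V_t$ is $\Lambda$-Lipschitz, and the operations in (3) are nonexpansive in the supremum norm. So $\hat V_{h+1}$ changes by at most $\eta/n$ in that norm. Define
$$\bar V_{h+1}=\mathbb E[\hat V_{h+1}\mid\mathcal G_h],\qquad \Delta_{h+1}=\hat V_{h+1}-\bar V_{h+1}.$$
Then $\|\Delta_{h+1}\|_\infty\le\eta$.

Write $\tilde{\mathbb P}_hV(s,a)=\frac1n\sum_iV(f(s,a)+w_h^i)$. By (8),
$$|\xi_h|\le\eta/H+|X_h|+|Y_h|,\qquad X_h=(\tilde{\mathbb P}_h-\mathbb P_h)\bar V_{h+1},\quad Y_h=(\tilde{\mathbb P}_h-\mathbb P_h)\Delta_{h+1}. \tag{10}$$

*The terms $Y_h$.* Fix $(s,a)$ and condition on $\mathcal G_h$. Recomputing $\Delta_{h+1}$ with an independent copy of prefix $i$ changes it by at most $\eta/n$, keeps its law, and makes it independent of $w_h^i$. Hence $|\mathbb E[Y_h\mid\mathcal G_h]|\le\eta/n$.

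Changing one prefix changes $Y_h$ by at most $4\eta/n$. Half of this comes from the function $\Delta_{h+1}$, and half from one evaluation point. By the bounded differences inequality, $Y_h$ is sub-Gaussian about its conditional mean with variance proxy $4\eta^2/n$. Maximizing over the candidate pairs gives
$$\mathbb E\sum_h|Y_h(s_h,a_h)|\le H\Big(\frac\eta n+\eta\sqrt{\frac{8\log(2A^H)}{n}}\Big)\le4\eta\sigma\le12\sigma.$$

*The terms $X_h$.* Write $\mathbb V_hV=\mathbb P_hV^2-(\mathbb P_hV)^2$. Fix a trajectory and signs $\omega_h$. The function $\bar V_{h+1}$ is $\mathcal G_h$-measurable, and the $w_h^i$ are independent of $\mathcal G_h$. Integrating out the disturbances of steps $1,2,\dots,H$ in this order and using (9),
$$\mathbb E\exp\sum_h\Big(\lambda\omega_hX_h-\frac{\lambda^2}{n}\mathbb V_h\bar V_{h+1}\Big)\le1.$$
Sum this over the at most $(2A)^H$ choices of candidate trajectory and signs, and apply Jensen's inequality. Along the fresh episode we obtain
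$$\mathbb E\sum_h|X_h|\le\sigma+\frac\lambda n\,\mathbb E\sum_h\mathbb V_h\bar V_{h+1}\le\sigma+\frac\lambda n\,\mathbb E\sum_h\big(2\mathbb V_h\hat V_{h+1}+2\eta^2\big).$$
Since $\hat V_h(s_h)-\mathbb P_h\hat V_{h+1}\le1+|\xi_h|$, shifting the index of the squares gives
$$\mathbb E\sum_h\mathbb V_h\hat V_{h+1}\le\mathbb E\sum_h\big[\hat V_h(s_h)^2-(\mathbb P_h\hat V_{h+1})^2\big]\le2H(H+\Xi).$$
As $\lambda/n\le1/(8H)$ and $\eta\le3$, it follows that $\mathbb E\sum_h|X_h|\le23\sigma+\Xi/2$.

Substituting into (10) yields $\Xi\le\eta+35\sigma+\Xi/2$. Finally, $\eta\le2H\delta+\sigma$. ∎

### Proof of Theorem 2

Given the earlier history, each epoch consists of independent episodes of a fixed deterministic policy. So (7) applies to the policy computed from it, which is then used for at most $2n$ episodes. Summing over the powers of two $n\le K$, and adding $H$ for the first episode, gives both regret bounds.

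If $A\zeta\ge H$, then $\log(H\zeta)\le\log A+2\log\zeta$. The better of the two algorithms then has regret at most $CK\Phi$, which matches Theorem 1. ∎

## Appendix C: Proof of Theorem 3

Take $\zeta=2\lceil\exp(\delta^2mK)\rceil$, $L=\delta/\zeta$ and $\epsilon=2^{-7}\delta$, and use the model ending. Condition (4) holds, so Appendix A gives regret $c\,\delta H^2K$. There are at most $4K(A(\zeta+1))^H$ labels per step. Only the outcome set is too large, since each round tosses $D=4K(\zeta+1)$ coins. We shrink it by importance resampling (compare Chatterjee and Diaconis 2018).

### Smaller Outcome Sets

Let $\nu$ be the law of a round's $D$ coins when none is marked. The true law is one of $(2\zeta+2)^{2K}$ possibilities. Each has a density $\ell$ with respect to $\nu$, and $\mathbb E_\nu\ell^2=(1+\kappa)^{2K}\le\zeta$. Put
$$\gamma=\frac{L}{10^5H^2K^2},\qquad B=\frac\zeta\gamma,\qquad \bar\ell=\min\{\ell,B\},\qquad N=\Big\lceil\frac{B^2}{\gamma^2}\log\frac{2H(D+1)(2\zeta+2)^{2K}}{\gamma}\Big\rceil.$$
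Then $\mathbb E_\nu(\ell-\bar\ell)\le\mathbb E_\nu\ell^2/B\le\gamma$.

For each round, draw a public table of $N$ independent rows $x_1,\dots,x_N\sim\nu$. Consider, for every possible $\ell$, the table averages of $\bar\ell$ and of $\bar\ell$ times each coin's heads indicator. Call the tables *good* if all these averages are within $\gamma$ of their means. By Hoeffding's inequality, the tables are good with probability at least $1-\gamma$.

For good tables, let the outcome be row $i$ with probability $(1-\gamma)\bar\ell(x_i)/N$. These probabilities sum to a number in $[1-3\gamma,1]$. Give the remaining mass to an all-tails row $0$. For tables that are not good, always use row $0$.

With good tables, every heads probability changes by at most $3\gamma$. All optimal values and action values therefore change by at most $3\gamma m^2\le\gamma H^2$. By Lemma 3, the hypothesis of Lemma 1 still holds, and a bad door still costs a live agent at least $\epsilon m/8$. The probability of death remains at most $1/16$. Since now $|\Omega|=N+1$, Lemma 1 gives the stated bound on $\log S$.

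### The Tables Do Not Reveal the Doors

Fix an episode and a round, and consider the outcomes drawn before that choice of door. Compare the new system with the following *planted* experiment.

1. Draw those outcomes from the original laws.
2. Give each a uniform row index in the table of its round.
3. If the indices within each table are distinct, write the outcomes in their rows and fill the other rows from $\nu$. Otherwise fill all rows from $\nu$.
4. Show the learner the tables and these indices.

The planted tables and indices are computed from the original outcomes and independent randomness. So Lemma 4 applies as in the proof of Theorem 1, and the bad door is selected with probability at least $1/8$.

Let $E$ be the event that the tables are good and the indices are nonzero and distinct within each table. Take as reference measure the law of tables drawn from $\nu$ with uniform indices. Given the secrets, the real experiment has density $\prod(1-\gamma)\bar\ell(x_i)$ on $E$, where the product runs over the observed rows. The planted experiment has the larger density $\prod\ell(x_i)$. Their total variation distance is therefore at most the real probability of $E^c$, which is at most
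$$\gamma+3\gamma HK+HK^2B/N\le5\gamma HK^2\le1/64.$$

With probability at least $1/8-1/64-\gamma-1/16\ge1/32$, the tables are good, the agent is alive, and it selects the bad door. Sum over episodes and rounds using (2). Some good tables and some secrets then give regret at least $Km^2\epsilon/256\ge c\,\delta H^2K$. ∎
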